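# What the Localized AUC Risk Learns

Claude

*Autonomous unpublished manuscript*

Kernelized Online Imbalanced Learning (KOIL) (Hu et al. 2015) compares each arriving instance only with its $k$ nearest neighbors in a buffer of $N$ instances of the opposite class. Its regret is measured against the best function for this *localized* risk. We ask which ranking that function defines. If $p$ and $q$ are the positive and negative class densities, the optimal ranking is by $p/q$. Localization changes the answer.

- If $p,q$ are Hölder continuous with exponent above $1/2$ and $k/N\to0$, the learned score converges to an explicit limit. For smooth losses under extreme imbalance, it ranks by $p^{2+2/d}/q$ (Theorem 1).
- The exponent $1/2$ is sharp. For a generic pair of densities at that exponent, the learned score comes arbitrarily close to *every* score as the budget grows, including the best and the worst (Theorem 2).
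- Every fixed $k<N$ can reverse the optimal ranking. The KOIL algorithm itself can fail in this way (Theorem 3).
- One extra distance comparison per pair, together with the logistic loss, restores the optimal ranking for every $k<N$ (Theorem 4).

The section **Main Theoretical Results** treats growing budgets, and **Results for Fixed Budgets** contains the last two theorems. Earlier work is discussed in **Compared Results**, and the repaired update appears in **Pseudocodes**.

# Main Theoretical Results

After fixing the model, we prove five lemmas and combine them into the convergence theorem and its converse.

## Assumptions and Notation

The stream is i.i.d., and an instance is positive with probability $\lambda$. A full FIFO or reservoir buffer then holds $N$ independent draws from its class. Call the arriving instance the *anchor*, and choose its *partner* uniformly among its $k<N$ nearest neighbors in the opposite buffer, breaking ties at random. Let $X^+,X^-$ be the positive and negative members of this pair, and put $Df=f(X^+)-f(X^-)$. The expected KOIL objective is

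$$\mathcal L(f)=\tfrac12\|f\|_{\mathcal H}^2+Ck\,R_N(f),\qquad R_N(f)=\mathbb E\,\ell(Df).\tag{1}$$

Except in Theorem 3, instances lie on the torus $\mathbb R^d/\mathbb Z^d$, which removes boundary effects, and $p,q$ are bounded above and away from zero. We set $L=\log(p/q)$ and $\varepsilon=(k/N)^{1/d}$. In this section $N\to\infty$ and $\varepsilon\to0$, so $k$ may be fixed.

We write $\|\cdot\|_\alpha$ for the $C^\alpha$ norm, where $1/2<\alpha<1$. Constants in $\lesssim$ and $O(\cdot)$ never depend on $k$, $N$ or $f$.

Counting ties as one half,

$$\mathrm{AUC}(f)=\tfrac12+\tfrac14\iint\big(p(x)q(y)-p(y)q(x)\big)\operatorname{sgn}\big(f(x)-f(y)\big).$$

The maximum $\mathrm{AUC}^*$ is attained at $L$. If $f$ and $L$ order a pair differently, then $|L(x)-L(y)|\le|(f-L)(x)-(f-L)(y)|$. Hence

$$\mathrm{AUC}^*-\mathrm{AUC}(f)\lesssim\inf_{c\in\mathbb R}\|f-L-c\|_{L^1}.\tag{2}$$

**The law of a pair.** Let $U$ be the opposite-class mass of the ball around the anchor that reaches its $(k+1)$-th neighbor. Then $U\sim\mathrm{Beta}(k+1,N-k)$, independently of the anchor. Given both, the partner follows its class density conditioned on that ball.

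Define $\tau$ by $U=v_d\tau^d$, where $v_d$ is the volume of the unit ball, and put $\sigma^2=\mathbb E\tau^2/(d+2)$. We have $\mathbb EU\ge k/N$ and $\mathbb EU^m\le(m+1)!\,(k/N)^m$. With the Markov and Paley–Zygmund inequalities, this gives, for each fixed $m$ and some $c>0$,

$$\mathbb E(1+\tau/\varepsilon)^m\lesssim1,\qquad \Pr(c\varepsilon\le\tau\le\varepsilon/c)\ge c,\qquad\sigma\asymp\varepsilon.\tag{3}$$

**Learned scores.** We consider two regimes.

- **(K) The KOIL objective.** The loss is the hinge $[1-z]_+$. The kernel $K$ is smooth and translation invariant with positive Fourier coefficients, as the periodized Gaussian is. We assume $Ck\varepsilon\to0$, which holds when $C$ and $k$ are fixed. The learned score $f_N$ is the minimizer of Eq. (1) divided by $Ck\sigma^2/2$. This scaling does not affect the ranking.
- **(U) No regularization.** The loss $\ell\ge0$ is convex, has a Lipschitz derivative, is $C^3$ near $0$, and satisfies $\ell'(0)<0<\ell''(0)$. Examples are the logistic, squared and squared hinge losses. After rescaling its argument and value, $\ell'(0)=-2$ and $\ell''(0)=1$. A learned score is any mean-zero $f_N\in L^2$ with $R_N(f_N)\le\inf_{L^2}R_N+\varepsilon^4$.

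The limits are expressed through $\kappa=2+2/d$ and

$$\begin{gathered}a_+=\lambda pq^{-2/d},\qquad a_-=(1-\lambda)qp^{-2/d},\qquad a=a_++a_-,\\ J=a_+\nabla\log\frac p{q^\kappa}+a_-\nabla\log\frac{p^\kappa}q.\end{gathered}\tag{4}$$

Finally, let $\omega_f(s)=\sup_{|h|\le s}\|f(\cdot+h)-f\|_{L^1}$. The triangle inequality gives $\omega_f(s)\le(1+s/\varepsilon)\omega_f(\varepsilon)$. Let $\chi_s$ be the probability density proportional to $[1-|h|^2/s^2]_+$, and put $f^\varepsilon=\chi_\varepsilon*f$.

## Proof of Lemma 1

The densities need not be differentiable, so $J$ has to be interpreted through the following classical pairing (Young 1936).

**Lemma 1.** *For a vector field $Y\in C^\alpha$ and a function $g\in C^\alpha$, the Parseval series for $\int Y\cdot\nabla g$ converges absolutely. Its sum $\langle Y,\nabla g\rangle$ satisfies, for $0<s\le1$,*

$$|\langle Y,\nabla g\rangle|\lesssim\|Y\|_\alpha\big(s^{\alpha-1}\|g\|_\infty+s^{2\alpha-1}\|g\|_\alpha\big).$$

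*Proof.* Apply Parseval's identity to $g(\cdot+2^{-j-2}e_i)-g$ for each $i$. It shows that the Fourier coefficients of $g$ with $2^j\le|n|_\infty<2^{j+1}$ have $\ell^2$ norm $O(2^{-j\alpha}\|g\|_\alpha)$, and likewise for $Y$. By Cauchy–Schwarz, this block contributes at most a constant times

$$2^{j(1-\alpha)}\|Y\|_\alpha\min\{\|g\|_\infty,\,2^{-j\alpha}\|g\|_\alpha\}.$$

Sum over $j$, using the first bound when $2^{-j}>s$ and the second otherwise. □

**Note:** For $\psi\in C^{1,\alpha}$ we define

$$\langle J,\nabla\psi\rangle=\langle a_+\nabla\psi,\nabla\log(p/q^\kappa)\rangle+\langle a_-\nabla\psi,\nabla\log(p^\kappa/q)\rangle.$$

Integration by parts and the product and chain rules hold for the pairing, by smooth approximation in $C^{\alpha'}$ with $1/2<\alpha'<\alpha$.

## Proof of Lemma 2

Next we show that first moments over balls of varying radius behave like gradients.

**Lemma 2.** *Let $0<\tau\le1$, and let $r\in C^1$ satisfy $r\asymp\tau$ and $|\nabla r|\lesssim\tau^\alpha$. For $0<\theta\le1$ define*

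$$G_\theta g(x)=\frac{d+2}{\theta^2r(x)^2}\operatorname*{avg}_{|h|<\theta r(x)}h\,g(x+h).$$

*If $\|Y\|_\alpha,\|g\|_\alpha\lesssim1$ and $f\in L^1$, then, uniformly in $\theta$,*

$$\int Y\cdot G_\theta g=\langle Y,\nabla g\rangle+O(\tau^{2\alpha-1}),\tag{5}$$

$$\tau^2\Big|\int Y\cdot(G_1f-\nabla f^\varepsilon)\Big|\lesssim\varepsilon^{1+\alpha}(1+\tau/\varepsilon)^3\omega_f(\varepsilon).\tag{6}$$

*Proof.* Put $Sg(x)=(\chi_{\theta r(x)}*g)(x)$. Differentiating with the radius held fixed gives exactly $G_\theta g$. The function $\partial_s\chi_s$ has integral zero and is $O(s^{-d-1})$. Therefore

$$|\nabla Sg-G_\theta g|(x)\lesssim\tau^{\alpha-1}\operatorname*{avg}_{|h|<\theta r(x)}|g(x+h)-g(x)|.\tag{7}$$

For $g\in C^\alpha$, the right side is $O(\tau^{2\alpha-1})$. Moreover, $\|Sg-g\|_\infty\lesssim(\theta\tau)^\alpha$ and $\|\nabla Sg\|_\infty\lesssim(\theta\tau)^{\alpha-1}$, which together imply $\|Sg-g\|_\alpha\lesssim1$. Lemma 1, applied to $Sg-g$ with $s=\tau$, proves Eq. (5).

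Now take $\theta=1$ and $f\in L^1$. Eq. (7) gives $\|\nabla Sf-G_1f\|_{L^1}\lesssim\tau^{\alpha-1}\omega_f(\tau)$. We also have

$$\|Sf-f\|_{L^1}+\tau\|\nabla Sf\|_{L^1}\lesssim\omega_f(\tau),$$

and the same bound holds for $f^\varepsilon$ at scale $\varepsilon$. Write $Y=(Y-Y^\varepsilon)+Y^\varepsilon$ and integrate the second term by parts:

$$\Big|\int Y\cdot\nabla(Sf-f^\varepsilon)\Big|\lesssim\varepsilon^\alpha\Big(\frac{\omega_f(\tau)}\tau+\frac{\omega_f(\varepsilon)}\varepsilon\Big)+\varepsilon^{\alpha-1}\big(\omega_f(\tau)+\omega_f(\varepsilon)\big).$$

Substituting $\omega_f(\tau)\le(1+\tau/\varepsilon)\omega_f(\varepsilon)$ proves Eq. (6). □

## Proof of Lemma 3

We can now compute the moments of a localized pair.

**Lemma 3.** *If $p,q\in C^\alpha$, $f\in L^1$ and $\|\psi\|_{C^{1,\alpha}}\lesssim1$, then*

$$|\mathbb E\,Df|\lesssim\varepsilon^\alpha\omega_f(\varepsilon),\tag{8}$$

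$$\mathbb E[Df\,D\psi]=\sigma^2\int a\nabla\psi\cdot\nabla f^\varepsilon+O\big(\varepsilon^{1+\alpha}\omega_f(\varepsilon)\big),\tag{9}$$

$$\mathbb E\,D\psi=\tfrac12\sigma^2\langle J,\nabla\psi\rangle+O(\varepsilon^{1+2\alpha}).\tag{10}$$

*Proof.* It suffices to treat positive anchors, since negative anchors exchange $p$ with $q$ and change the sign of $D$. Put $b=pq^{-2/d}$ and condition on $\tau$. We prove each estimate with $s^2=\tau^2/(d+2)$ in place of $\sigma^2$ and with an extra factor $(1+\tau/\varepsilon)^3$ in the error. Eq. (3) then finishes the proof.

If $\tau$ exceeds a small constant, the pair density is bounded. The terms in Eqs. (8) and (9) are then $O(\omega_f(\varepsilon)/\varepsilon)$, and those in Eq. (10) are $O(1)$. All are within the allowed errors, so we may assume that $\tau$ is small.

The pair density is

$$w(x,y)=\frac{p(x)q(y)}{v_d\tau^d}\,\mathbb I[|x-y|<r_*(x)],\qquad r_*=\tau q^{-1/d}\big(1+O(\tau^\alpha)\big).$$

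The radius $r=\tau\,\chi_\tau*q^{-1/d}$ satisfies the assumptions of Lemma 2, and $r-r_*=O(\tau^{1+\alpha})$. Let $\tilde w(x,y)$ be $p(x)$ times the uniform density on the ball $B(x,r(x))$. For a large constant $c_1$, both $|w-\tilde w|$ and $|w(x,y)-w(y,x)|$ are at most a constant times

$$V(x,y)=\tau^{\alpha-d}\,\mathbb I[|x-y|\le c_1\tau]+\tau^{-d}\,\mathbb I\big[\,\big||x-y|-r(x)\big|\le c_1\tau^{1+\alpha}\big].$$

On the support of $V$ we have $|x-y|\le c_1\tau$ and $r(x)=r(y)+O(\tau^{1+\alpha})$. Hence both marginals of $V$ are $O(\tau^\alpha)$.

Let $A(x)$ be the average of $|f(x+h)-f(x)|$ over $|h|<2c_1\tau$. Averaging the triangle inequality over an intermediate point of $B(x,c_1\tau)$ gives $|f(x)-f(y)|\le2^d(A(x)+A(y))$ on the support of $V$. Consequently,

$$\iint V(x,y)|f(x)-f(y)|\lesssim\tau^\alpha\omega_f(\tau).\tag{11}$$

*Eq. (8).* The conditional mean is $\frac12\iint(w(x,y)-w(y,x))(f(x)-f(y))$, so Eq. (11) applies.

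*Eq. (9).* Replace $w$ by $\tilde w$, then $\psi(x+h)-\psi(x)$ by $h\cdot\nabla\psi(x)$, and finally the resulting prefactor $r^2$ by $\tau^2q^{-2/d}$. Each step costs $O(\tau^{1+\alpha}\omega_f(\tau))$, the first by Eq. (11). What remains is $s^2\int b\nabla\psi\cdot G_1f$, and Eq. (6) applies.

*Eq. (10).* Split $q(y)=q(x)+(q(y)-q(x))$ in $w$. In the first part, the linear Taylor term of $\psi$ integrates to zero over every ball centered at $x$, so we subtract it. Both parts now average a quantity of size $O(\tau^{1+\alpha})$. Changing radii and prefactors by a relative $O(\tau^\alpha)$ therefore costs $O(\tau^{1+2\alpha})$.

For the first part we use the identity

$$\operatorname*{avg}_{|h|<r}\big(\psi(x+h)-\psi(x)\big)=\frac{r^2}{d+2}\int_0^1\theta\sum_i(G_\theta\partial_i\psi)_i\,d\theta.$$

In the second part we linearize $\psi$, again at cost $O(\tau^{1+2\alpha})$. Up to this error, the conditional mean equals

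$$-s^2\int_0^1\theta\sum_i\int b\,(G_\theta\partial_i\psi)_i\,d\theta\;-\;s^2\int\frac bq\,\nabla\psi\cdot G_1q.$$

By Eq. (5) and integration by parts, this is

$$\tfrac12s^2\langle\nabla\psi,\nabla b\rangle-s^2\langle(b/q)\nabla\psi,\nabla q\rangle+O(\tau^{1+2\alpha}).$$

The claim follows from $\nabla b-2b\nabla\log q=b\nabla\log(p/q^\kappa)$. □

## Proof of Lemma 4

The logistic loss is not strongly convex, so we measure increments with the Huber function. Let $H(z)=z^2/2$ for $|z|\le1$ and $H(z)=|z|-1/2$ otherwise. Put

$$M_f(s)=\sup_{|h|\le s}\int H\big(f(x+h)-f(x)\big)\,dx.$$

**Lemma 4.** *For each fixed $0<c<1/2$ and all $\varepsilon\le1$,*

$$H(\omega_f(\varepsilon))\le M_f(\varepsilon)\lesssim\varepsilon^{-d}\iint_{|x-y|<c\varepsilon}H\big(f(x)-f(y)\big).\tag{12}$$

*Moreover, $M_f(\varepsilon)\lesssim\mathbb EH(Df)$ and $\mathbb E[\tau H(Df)]\lesssim\varepsilon M_f(\varepsilon)$.*

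*Proof.* The first inequality is Jensen's. Convexity and $H(nz)\le n^2H(z)$ give $H(z_1+\dots+z_n)\le n\sum_iH(z_i)$. Hence $M_f(s)\le(1+s/s')^2M_f(s')$.

For $|h|\le c\varepsilon/2$, write $h=h'+(h-h')$ and average over $|h'|<c\varepsilon/2$. This bounds $M_f(c\varepsilon/2)$, and thus $M_f(\varepsilon)$, as in Eq. (12).

By Eq. (3), the pair density is $\gtrsim\varepsilon^{-d}$ on $|x-y|<c\varepsilon$ for small $c$, so $M_f(\varepsilon)\lesssim\mathbb EH(Df)$. Given $\tau$, the pair density is $O(\tau^{-d})$ and is supported on $|x-y|\lesssim\tau$. Thus $\mathbb E[H(Df)\mid\tau]\lesssim(1+\tau/\varepsilon)^2M_f(\varepsilon)$, and Eq. (3) gives the last claim. □

## Proof of Lemma 5

The last lemma shows that small oscillations of two densities can imitate any vector field. For a smooth map $\Theta:\mathbb R^2\to\mathbb R^2$ and a pair of functions $Z=(Z_1,Z_2)$, write

$$\Theta[Z]=\Theta_1(Z)\nabla Z_1+\Theta_2(Z)\nabla Z_2.$$

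**Lemma 5.** *Suppose $\operatorname{curl}\Theta=\partial_1\Theta_2-\partial_2\Theta_1$ never vanishes. Let $Z$ be a smooth pair of log-densities, $Y$ a smooth vector field, and $\delta>0$. There are smooth pairs of log-densities $Z^n\to Z$ uniformly, with $\|Z^n-Z\|_{C^{1/2}}\le\delta$ for large $n$, such that*

$$\Theta[Z^n]=\nabla u_n+Y_n,\qquad u_n\to0\text{ uniformly},\qquad Y_n\rightharpoonup Y\text{ weakly in }L^2.$$

*Proof.* Put $\beta=(Y-\Theta[Z])/\operatorname{curl}\Theta(Z)$ and $n_l=2\pi4^ln$. Define $Z^n=Z+\zeta$ by

$$\zeta_1=c_{1,n}+\frac2{\sqrt m}\sum_{l=1}^m\sum_{j=1}^d\beta_j(x)\frac{\cos(n_lx_j)}{\sqrt{n_l}},\qquad\zeta_2=c_{2,n}+\frac1{\sqrt m}\sum_{l=1}^m\sum_{j=1}^d\frac{\sin(n_lx_j)}{\sqrt{n_l}}.$$

The constants $c_{i,n}=O(n^{-1/2})$ normalize the densities. Since $\sum_ln_l^{-1/2}\min\{2,n_l|h|\}\lesssim|h|^{1/2}$, the $C^{1/2}$ seminorm of $\zeta$ is $O(m^{-1/2})$, uniformly in $n$. Fix $m$ so that it is below $\delta/2$.

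We now have $\zeta=O(n^{-1/2})$ and $\nabla\zeta=O(n^{1/2})$. With $u_n=\sum_i\Theta_i(Z)\zeta_i$, Taylor's formula gives

$$\Theta[Z^n]=\nabla u_n+\Theta[Z]+\sum_{i,j}\partial_j\Theta_i(Z)\,\zeta_j\nabla\zeta_i+O(n^{-1/2}).$$

The products $\zeta_j\nabla\zeta_i$ are uniformly bounded. Squared cosines converge weakly to $1/2$ and products of distinct cosines to $0$, so $\zeta_1\nabla\zeta_2\rightharpoonup\beta$. Also $\nabla(\zeta_i\zeta_j)\rightharpoonup0$, which gives $\zeta_i\nabla\zeta_i\rightharpoonup0$ and $\zeta_2\nabla\zeta_1\rightharpoonup-\beta$. The double sum therefore converges weakly to $\operatorname{curl}\Theta(Z)\,\beta=Y-\Theta[Z]$. □

## Proof of Theorem 1

**Theorem 1.** *Let $p,q\in C^\alpha$ with $1/2<\alpha<1$, and let $\lambda\in[0,1]$. For large $N$, every learned score satisfies*

$$\|f_N-f_\infty\|_{L^1}\lesssim(k/N)^{(2\alpha-1)/d}.$$

*In regime (K), $f_\infty(x)=\langle J,\nabla K(\cdot,x)\rangle$. In regime (U), $f_\infty$ does not depend on the loss. It is the unique mean-zero $L^1$ solution of*

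$$\operatorname{div}(a\nabla f_\infty)=\operatorname{div}J,\tag{13}$$

*in the sense that $\int f_\infty\varphi=\langle J,\nabla\psi\rangle$ whenever $\psi\in H^1$ and $-\operatorname{div}(a\nabla\psi)=\varphi\in L^\infty$.*

*Proof.* Case I: regime (K). Let $\mu=\mathbb E[K(X^+,\cdot)-K(X^-,\cdot)]$. Since $[1-z]_+\ge1-z$,

$$\mathcal L(f)\ge\tfrac12\|f\|_{\mathcal H}^2+Ck\big(1-\langle f,\mu\rangle_{\mathcal H}\big),$$

with equality when $\|f\|_\infty\le1/2$. The right side is uniquely minimized by $Ck\mu$, whose sup norm is $O(Ck\varepsilon)\to0$. Hence $f_N=2\mu/\sigma^2$ for large $N$. Apply Eq. (10) with $\psi=K(\cdot,x)$.

Case II: regime (U). For later use, we allow any mean-zero $f$ with $R_N(f)\le\inf R_N+2\varepsilon^4$. The assumptions on $\ell$ give

$$\ell(z)\ge\ell(0)-2z+cH(z),\qquad|\ell'(z)+2-z|\lesssim H(z).\tag{14}$$

Compare $f$ with the zero function. By Eq. (8), Eq. (14) and Lemma 4,

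$$H(\omega_f(\varepsilon))\le M_f(\varepsilon)\lesssim\varepsilon^\alpha\omega_f(\varepsilon)+\varepsilon^4.$$

For small $\varepsilon$ this excludes $\omega_f(\varepsilon)>1$, and then it yields

$$\omega_f(\varepsilon)\lesssim\varepsilon^\alpha,\qquad M_f(\varepsilon)\lesssim\varepsilon^{2\alpha}.\tag{15}$$

We use the following Schauder estimate (Gilbarg and Trudinger 2001, Section 8.11). For positive $a\in C^\alpha$ and bounded mean-zero $\varphi$, the mean-zero weak solution of $-\operatorname{div}(a\nabla\psi)=\varphi$ satisfies $\|\psi\|_{C^{1,\alpha}}\lesssim\|\varphi\|_\infty$.

Take $\|\varphi\|_\infty\le2$, so that $|D\psi|\lesssim\tau$. Because $\ell'$ is Lipschitz,

$$R_N(f+u\psi)\le R_N(f)+u\,\mathbb E[\ell'(Df)D\psi]+O(u^2\varepsilon^2).$$

Optimizing over $u\in\mathbb R$ and using the near-optimality of $f$ gives $|\mathbb E[\ell'(Df)D\psi]|\lesssim\varepsilon^3$. By Eq. (14), Lemma 4 and Eq. (15),

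$$\big|\mathbb E[Df\,D\psi]-2\,\mathbb E\,D\psi\big|\lesssim\varepsilon^3+\mathbb E[\tau H(Df)]\lesssim\varepsilon^{1+2\alpha}.$$

Insert Eqs. (9) and (10) and divide by $\sigma^2$. Since $\int a\nabla\psi\cdot\nabla f^\varepsilon=\int f^\varepsilon\varphi$ and $\|f-f^\varepsilon\|_{L^1}\lesssim\varepsilon^\alpha$, we obtain

$$\Big|\int f\varphi-\langle J,\nabla\psi\rangle\Big|\lesssim\varepsilon^{2\alpha-1},\tag{16}$$

uniformly in $\varphi$.

Every mean-zero $g$ satisfies $\|g\|_{L^1}=\int g\varphi$ for the admissible choice $\varphi=\operatorname{sgn}g-\int\operatorname{sgn}g$. Thus Eq. (16) shows that the learned scores are Cauchy in $L^1$ and that their limit solves Eq. (13). The same choice of $\varphi$ gives uniqueness and the rate. □

**Remarks.** In regime (U), extreme imbalance ($\lambda=0$) gives $f_\infty=\log(p^{2+2/d}/q)$ up to a constant. Partners are drawn toward the dense parts of the minority class, and the risk counts this drift as evidence about the label.

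The effect can reverse the whole ranking. Let $p$ be smooth and nonconstant, and let $q\propto p^2$. Then

$$J/a=\frac{(\kappa-2)a_--(2\kappa-1)a_+}{a}\,\nabla\log p.$$

The fraction is a function of $p$ and is positive for all small $\lambda>0$. Hence $f_\infty$ strictly increases with $p$, while $p/q$ strictly decreases.

## Proof of Theorem 2

Let $\mathcal P$ be the set of pairs of positive densities that are $C^{1/2}$ limits of smooth pairs, with the $C^{1/2}$ metric. It is an open subset of a complete metric space, so Baire's theorem applies.

**Theorem 2.** *Fix $\lambda\in(0,1)$, a sequence $k_N=o(N)$, and either regime. For all $(p,q)$ in a dense $G_\delta$ subset of $\mathcal P$, every sequence of learned scores has every mean-zero $g\in L^1$ as an $L^1$ limit point. In particular,*

$$\limsup_N\mathrm{AUC}(f_N)=\mathrm{AUC}^*,\qquad\liminf_N\mathrm{AUC}(f_N)=1-\mathrm{AUC}^*.$$

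*Proof.* Fix a mean-zero trigonometric polynomial $g$. We first show that every nonempty open subset of $\mathcal P$ contains smooth pairs whose $f_\infty$ is arbitrarily close to $g$.

Start from a smooth pair in that subset and put $Z=(\log p,\log q)$. Then $J=\Theta[Z]$, where

$$\Theta=(a_++\kappa a_-,\,-\kappa a_+-a_-),\qquad a_+=\lambda e^{Z_1-2Z_2/d},\quad a_-=(1-\lambda)e^{Z_2-2Z_1/d}.$$

Direct differentiation gives

$$\operatorname{curl}\Theta=-2a,\qquad\operatorname{curl}(\Theta/a)=-2(\kappa-1)^2\,\frac{a_+a_-}{a^2}.\tag{17}$$

Neither vanishes. Below, $F_n$ and $a_n$ denote $f_\infty$ and $a$ for the perturbed pair $Z^n$.

Case I: regime (K). The Fourier coefficients of $K$ are positive, so there is a trigonometric polynomial $\xi$ with $\int\nabla\xi\cdot\nabla K(\cdot,x)=g(x)$. Apply Lemma 5 to $\Theta$ with $Y=\nabla\xi$. Then $F_n\to g$ pointwise and boundedly, hence in $L^1$.

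Case II: regime (U). Apply Lemma 5 to $\Theta/a$ with $Y=\nabla g$. For smooth densities Eq. (13) holds classically, and it reads

$$\operatorname{div}\big(a_n(\nabla(F_n-u_n)-Y_n)\big)=0.$$

Testing against $F_n-u_n$ bounds this sequence in $H^1$. Since $a_n\to a$ uniformly, each weak limit point $F$ has mean zero and solves $\operatorname{div}(a\nabla(F-g))=0$. Thus $F=g$, and Rellich's theorem gives $F_n\to g$ in $L^2$.

Now let $\mathcal G_{g,j}$ be the interior of the set of pairs for which, at some budget $N\ge j$, all learned scores are within $1/j$ of $g$. We claim that it is dense.

In a given open set, choose a smooth pair with $\|f_\infty-g\|_{L^1}<1/(3j)$. Fix $N\ge j$ so large that the error in Theorem 1 is below $1/(3j)$. For nearby pairs, the joint law of the anchor and the buffer has likelihood ratio uniformly close to $1$.

In regime (K), the formula $f_N=2\mu/\sigma^2$ holds throughout a neighborhood and varies continuously. In regime (U), since $\ell\ge0$, the risks differ by a factor uniformly close to $1$. A learned score for a nearby pair then has excess risk at most $2\varepsilon^4$ for the chosen pair, which the proof of Theorem 1 allows. In both regimes the chosen pair lies in $\mathcal G_{g,j}$.

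Intersect these sets over all $j$ and all $g$ with rational coefficients. This proves the first assertion. The second follows by taking $g=\pm(L-\int L)$ and using Eq. (2) together with $\mathrm{AUC}(-f)=1-\mathrm{AUC}(f)$. □

**Remarks.** The second curl in Eq. (17) vanishes when $\lambda\in\{0,1\}$. In regime (U), the construction thus relies on a specific feature of KOIL: both classes act as anchors, and each measures locality by the other's density.

# Results for Fixed Budgets

We now keep $k$ and $N$ fixed, first to exhibit the failure and then to remove it.

## Proof of Theorem 3

A *star distribution* in $\mathbb R^d$ is supported on the *hub* $0$ and the *leaves* $e_1,\dots,e_d$. Class $\pm$ puts mass $h_\pm$ on the hub and spreads the rest evenly over the leaves. When $h_+<h_-$, we have $\mathrm{AUC}^*=\frac12(1+h_--h_+)$, attained by ranking the leaves above the hub.

**Theorem 3.** *The following hold for every Gaussian kernel.*

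*(a) For all $1\le k<N$ and $\lambda<1/2$, there is a star distribution on which, for every $C>0$, the minimizer of Eq. (1) with the hinge or logistic loss has AUC equal to $1-\mathrm{AUC}^*<1/2$. With $k=N$, the minimizer attains $\mathrm{AUC}^*$.*

*(b) Run KOIL with FIFO++, $N=100$, $k=10$, learning rate $\eta=0.01$ and $0<C<1/20$. Let $0<\lambda\le1/300$. There is a star distribution with $\mathrm{AUC}^*=0.75$ on which each sufficiently late iterate has AUC below $0.26$ with probability at least $0.9$.*

*Proof.* (a) Put $\gamma(h)=\mathbb E\min\{\mathrm{Bin}(N,h),k\}/k$. Since $k<N$, we have $\gamma(h)>h$ on $(0,1)$. Every anchor selects hubs first, unless it is a leaf that also occurs in the opposite buffer. This exception has probability at most $N/d$. Hence

$$\Delta:=\Pr(X^+=0)-\Pr(X^-=0)=(1-\lambda)\big(\gamma(h_+)-h_-\big)-\lambda\big(\gamma(h_-)-h_+\big)+O(N/d).$$

At $h_+=h_-=1/2$, the main term is $(1-2\lambda)(\gamma(1/2)-1/2)>0$. So $\Delta>0$ when $h_+=1/2$, $h_-$ is slightly larger, and $d$ is large.

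The minimizer is unique and therefore invariant under permutations of the leaves. For invariant $f$, the risk is a convex function of $z=f(0)-f(e_1)$, with derivative $\ell'(0)\Delta<0$ at zero. Thus $z\le0$ implies $\mathcal L(f)\ge\mathcal L(0)$. A small positive multiple of $K(0,\cdot)$ does strictly better, so the minimizer has $z>0$ and reverses the optimal order.

For $k=N$ we have $\Delta=h_+-h_-<0$, and the same argument gives $z<0$.

(b) Take $h_+=1/4$, $h_-=3/4$ and $d=10^6$. At each trial, KOIL multiplies all weights by $1-\eta$. For each selected pair, it then deposits $+\eta C$ on the positive member and $-\eta C$ on the negative member. When FIFO++ evicts the oldest instance of a buffer, it moves that weight to the nearest instance of the same buffer.

The two buffers therefore carry opposite totals of magnitude at most $Ck$. Score differences are at most $2Ck<1$, so every pair violates the margin and the $k$ nearest neighbors are selected.

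After trial $t$, let $W_+$ and $W_-$ be the absolute weights on the leaves of the two buffers, in units of $\eta Ck$. Put $\rho=K(0,e_1)$, so that $K(e_i,e_j)=\rho^2$ for $i\ne j$. Every leaf $e$ outside the buffers satisfies

$$f(0)-f(e)=\eta Ck(1-\rho)^2(W_--W_+).$$

Hence $W_->W_+$ implies $\mathrm{AUC}(f)\le1/4+200/d<0.26$. In the estimates below, trials at which a buffer is not yet full contribute $o(1)$ as $t\to\infty$.

Negative leaves from the last 100 trials are still stored. Thus $W_-\ge\sum_{j=0}^{99}0.99^jB_j$, with independent $B_j\sim\mathrm{Bernoulli}((1-\lambda)/4)$. This sum has mean above $15.7$, and its squared coefficients total less than $44$. Hoeffding's inequality gives $\Pr(W_-\le6)<0.02$ for large $t$.

By the Chernoff bound, $\nu=\Pr(\mathrm{Bin}(100,1/4)\le9)<3\cdot10^{-4}$. The positive deposit of trial $t-j$ lies entirely on hubs after trial $t$ unless one of the following occurs:

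- its anchor was positive;
- its anchor was a leaf present in the positive buffer;
- at or after that trial, the positive buffer held fewer than 10 hubs.

The positive buffer changes only at positive arrivals, so a union bound gives

$$\mathbb EW_+\le\sum_{j\ge0}0.99^j\big(\lambda+100/d+\nu(1+\lambda j)\big)+o(1)<0.4.$$

Markov's inequality yields $\Pr(W_+\ge6)<0.07$. Hence $W_->W_+$ with probability at least $0.9$. □

**Remarks.** Part (b) uses the values of $N$, $k$ and $\eta$ reported by Hu et al. (2015), and its range of $\lambda$ covers the class ratio of their shuttle dataset. For larger $C$, their pseudocode filters by margin before selecting neighbors and can depart from Eq. (1). We make no claim about those iterates.

## Proof of Theorem 4

Let $y$ be one of the $k$ nearest neighbors of the anchor $x$ in the opposite buffer $\mathcal B$. The *mutual rule* keeps this pair only if $x$ is also one of the $k$ nearest neighbors of $y$ in $(\mathcal B\setminus\{y\})\cup\{x\}$. Both tests use the same buffer. Let $R_N^\circ(f)$ be $1/k$ times the expected total logistic loss $\ell(z)=\log(1+e^{-z})$ of the kept pairs.

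**Theorem 4.** *Let $p,q$ be measurable densities bounded above and away from zero. For all $1\le k<N$ and all $\lambda$, the function $L=\log(p/q)$ is the unique minimizer of $R_N^\circ$ in $L^1$, up to a constant. Moreover,*

$$\mathrm{AUC}^*-\mathrm{AUC}(f)\lesssim(N/k)^{1/d}\sqrt{R_N^\circ(f)-R_N^\circ(L)}.$$

*Proof.* The pair is kept exactly when each of the balls $B(x,|x-y|)$ and $B(y,|x-y|)$ contains fewer than $k$ of the other $N-1$ buffer points. Let $\Gamma_p(x,y)$ and $\Gamma_q(x,y)$ be the probability of this event for a positive and a negative buffer, respectively. Both are symmetric in $(x,y)$, and so is $\Gamma=\frac Nk(\lambda\Gamma_q+(1-\lambda)\Gamma_p)$. Therefore

$$R_N^\circ(f)=\tfrac12\iint\Gamma(x,y)\,\Phi_{xy}\big(f(x)-f(y)\big),$$

where $\Phi_{xy}(z)=p(x)q(y)\ell(z)+p(y)q(x)\ell(-z)$.

The convex function $\Phi_{xy}$ is minimized at $z_*=L(x)-L(y)$, and its second derivative is uniformly bounded below on $|z-z_*|\le1$. Hence $\Phi_{xy}(z)-\Phi_{xy}(z_*)\gtrsim H(z-z_*)$, and $L$ is a minimizer.

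If $|x-y|<c\varepsilon$ with $c$ small, the two balls together contain at most $k/2$ points in expectation. Markov's inequality gives $\Gamma\ge\varepsilon^{-d}/2$ there. Put $u=f-L$ and $\delta=R_N^\circ(f)-R_N^\circ(L)$. Eq. (12) yields $H(\omega_u(\varepsilon))\lesssim\delta$, so

$$\Big\|u-\int u\Big\|_{L^1}\le\omega_u(\sqrt d)\lesssim\frac{\omega_u(\varepsilon)}\varepsilon\lesssim\frac{\sqrt\delta+\delta}\varepsilon.$$

This proves uniqueness. The AUC bound follows from Eq. (2) when $\delta\le1$ and is trivial otherwise. □

# Compared Results

To our knowledge, the ranking defined by the localized risk has not been identified before. The closest results, and the ideas we borrow, are the following.

- **All-pairs consistency.** Gao and Zhou (2015) prove AUC consistency for convex, differentiable, non-increasing losses with $\ell'(0)<0$ when pairs are drawn independently from the two classes. Theorem 1 shows that nearest-neighbor selection destroys this property, even for the logistic loss. Theorem 4 recovers it with as few as one neighbor per arrival.
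- **Nearest-neighbor limits.** Ting, Huang, and Jordan (2010) derive the limiting generator of a directed $k$-nearest-neighbor graph for a $C^2$ density. Hashimoto, Sun, and Jaakkola (2015) show that the limiting stationary density is proportional to $p^{2+2/d}$, so the exponent $\kappa$ already appears there. Both study a single random graph from one density with growing $k$. We average over buffers and study the minimizers of a nonlinear risk involving two rough densities. For smooth densities, moment expansions related to Lemma 3 appear in the matching analysis of Abadie and Imbens (2006).
- **Symmetric comparisons.** The cancellation in Theorem 4 is the one behind conditional logistic regression (Breslow and Day 1980) and conditional noise-contrastive estimation. For the latter, Ceylan and Gutmann (2018) also obtain a score-matching limit under small symmetric noise. The mutual rule creates this symmetry from the buffer alone.
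- **Analytic tools.** Lemma 2 follows the commutator method of Constantin, E, and Titi (1994). Lemma 5 adapts the pure-area oscillations of rough path theory (Friz and Hairer 2014).

# Pseudocodes

Algorithm 1 is a stochastic gradient step for Eq. (1) with $R_N^\circ$ in place of $R_N$. Theorem 4 concerns this risk. It does not bound the additional errors caused by regularization or by compensation.

**Algorithm 1** UpdateKernel with the Mutual Rule

1. **Input:** the instance $(x_t,y_t)$, the current function $f_t$, the opposite buffer $\mathcal B$, and the parameters $C,\eta,k$.
2. Find the $k$ nearest neighbors of $x_t$ in $\mathcal B$.
3. For each such $x_i$, let $r_i$ be its distance to its $k$-th nearest neighbor in $\mathcal B\setminus\{x_i\}$. These radii can be cached until $\mathcal B$ changes.
4. Let $V_t$ contain the indices with $|x_t-x_i|<r_i$.
5. **Return**
$$f_{t+1}=(1-\eta)f_t+\eta Cy_t\sum_{i\in V_t}\frac{K(x_t,\cdot)-K(x_i,\cdot)}{1+\exp\big(y_t(f_t(x_t)-f_t(x_i))\big)}.$$
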